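\documentclass[10pt]{article}
\usepackage[paper=letterpaper,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rg}{\mathcal{R}\!g}
\newcommand{\hRg}{\widehat{\mathcal{R}\!g}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A Note on the Exact Regret of Soft-max Policy Gradients in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton \cite{W20} showed that the soft-max o.d.e.\ for an $N$-armed bandit, with learning rate $\alpha$ and a uniform start, has regret at most about $(N^2/\alpha)\log T$. Later papers reduce the dependence on $N$ for noisy versions of the algorithm, under conditions on the reward gaps \cite{L26a,L26b,JO26}. We compute the regret of the o.d.e.\ exactly. Its worst case over all rewards is $\frac{\lfloor N^2/4\rfloor}{N\alpha}\log(1+\alpha T/N)$, to within $2N/\alpha$ at every horizon. On a fixed instance with $k$ optimal arms the coefficient of $\log T$ is $k(N-k)/(N\alpha)$, which is below $1/\alpha$ when $k=1$. For $N\ge3$, every non-uniform start has worst-case regret of order $T^{1-1/(N-1)}$, and we find the constant. We then carry the bounds for the uniform start over to discrete time, for exact gradients and for sampled rewards, losing a factor that tends to one as the learning rate decreases. We close with the questions that remain.
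\end{abstract}

\noindent\hrulefill

\head{Multi-arm bandits.}
Let $\mathcal A$ be a set of $N\ge2$ arms. Playing arm $a$ yields an independent reward in $[0,1]$ with mean $r_a$. The gap of arm $a$ is $\Delta_a=\max_b r_b-r_a$. We write $k$ for the number of optimal arms and assume $k<N$, since otherwise there is no regret. The smallest and largest positive gaps are $\Dmin$ and $\Dmax$.

\head{Soft-max policy gradient.}
The algorithm keeps a weight $w_a$ for each arm and plays $a$ with probability $p_a=e^{w_a}/\sum_b e^{w_b}$. After playing arm $A$ and receiving reward $R$, it updates every weight by
\begin{equation}\label{sgd}
w_a\leftarrow w_a+\alpha(R-B)(I_{aA}-p_a).
\end{equation}
Here $\alpha>0$ is the learning rate, $B\in[0,1]$ is a baseline determined by the past, and $I_{aA}$ indicates that $a=A$.

\head{O.d.e.}
Put $rg=\sum_a\Delta_ap_a$. The mean increment in \eqref{sgd} is $\alpha p_a(rg-\Delta_a)$, which gives the o.d.e.\ of \cite{W20}:
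\begin{equation}\label{ode}
\frac{dw_a}{dt}=\alpha\,p_a\,(rg-\Delta_a).
\end{equation}
Both \eqref{sgd} and \eqref{ode} conserve $\sum_aw_a$, and a common shift of the weights has no effect. We therefore always take $\sum_aw_a=0$. The \emph{uniform start} is $w(0)=0$, that is, $p_a(0)=1/N$.

\head{Regret.}
The regret of the o.d.e.\ is $\Rg(T)=\int_0^Trg(t)\,dt$. We also use
\[
u_a=e^{-w_a},\qquad Z=\sum_a\frac1{u_a},\qquad H=\sum_a\frac{\Delta_a}{u_a}=Z\cdot rg,\qquad \tau(t)=\int_0^t\frac{\alpha}{Z(t')}\,dt' .
\]
Note that $\prod_au_a=1$, and so $Z\ge N$. Since $u_ap_a=1/Z$, equation \eqref{ode} reads $du_a/d\tau=\Delta_a-rg$. Hence
\begin{equation}\label{lin}
u_a-u_b=u_a(0)-u_b(0)+(\Delta_a-\Delta_b)\,\tau .
\end{equation}
These reciprocal coordinates appear in \cite[Lemma A.2]{B26}, and $e^{-w_a}$ serves as a Lyapunov function in \cite{L26a,L26b,JO26}. Our starting point is that \eqref{lin} and $\prod_au_a=1$ together give both the time and the regret in closed form.

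\head{Solving the o.d.e.}
For $s\ge0$ define
\[
q_a(s)=\frac1{1+\Delta_as},\qquad S(s)=\sum_aq_a(s),\qquad G(s)=\prod_a(1+\Delta_as)^{1/N}.
\]

\begin{lemma}\label{solve}
From the uniform start, the solution of \eqref{ode} is parameterized by $s\in[0,\infty)$ as follows:
\[
u_a=\frac{1+\Delta_as}{G(s)},\qquad p_a=\frac{q_a(s)}{S(s)},\qquad \tau=\frac s{G(s)},\qquad rg=\frac{N-S(s)}{sS(s)},
\]
\begin{equation}\label{exact}
\alpha t=\frac1N\int_0^sS(v)^2\,dv,\qquad\quad \alpha\Rg(t)=\frac1N\int_0^sS(v)\big(N-S(v)\big)\frac{dv}v .
\end{equation}
Along this solution $\tau$ increases to infinity, $Z$ is nondecreasing, and $H$ and $rg$ are nonincreasing.
\end{lemma}

\begin{proof}
By \eqref{lin}, $u_a=x+\Delta_a\tau$, where $x$ is the common value of $u_b$ on the optimal arms. Put $s=\tau/x$. Then $\prod_au_a=1$ gives $x=1/G(s)$. This yields the formulas for $u_a$, $p_a$ and $\tau$, and also $Z=GS$. Let $Q=\sum_aq_a^2$. From $s\Delta_aq_a=1-q_a$ we get the formula for $rg$, as well as
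\begin{equation}\label{derivs}
\frac{sG'}G=1-\frac SN,\qquad sS'=Q-S .
\end{equation}
Therefore $d\tau/ds=S/(NG)>0$ and $\alpha\,dt=Z\,d\tau=(S^2/N)\,ds$. Integrating this, and integrating it against $rg$, gives \eqref{exact}.

Since $1\le S\le N$, the parameter $s$ runs over all of $[0,\infty)$, and $\tau\ge s(1+s)^{-(N-1)/N}\to\infty$. Finally $H=G(N-S)/s$ and $NQ\ge S^2$, so \eqref{derivs} gives
\[
s\,\frac{d\log Z}{ds}=\frac{NQ-S^2}{NS}\ge0,\qquad s\,\frac{d\log H}{ds}=-\frac{NQ-S^2}{N(N-S)}\le0 .
\]
Hence $rg=H/Z$ is nonincreasing too.
\end{proof}

\noindent
The curve $p_a\propto1/(1+\Delta_as)$ is the central path of the logarithmic barrier on the simplex. Straightening such paths by reciprocal coordinates is a classical idea in linear programming \cite{BL89}.

\head{Regret bound.}
Define
\[
\kappa_N=\frac{\lfloor N^2/4\rfloor}N,\qquad
C_\Delta=\frac1N\sum_{a,b:\ \Delta_a,\Delta_b>0}\frac{\Delta_b\log(\Delta_b/\Delta_a)}{\Delta_b-\Delta_a},
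\]
where a term with $\Delta_a=\Delta_b$ is read as $1$. The following is our main result.

\begin{theorem}\label{main}
Consider \eqref{ode} from the uniform start, with any $\alpha>0$.

\smallskip\noindent
(a) For every $T\ge0$,
\[
\frac{\kappa_N}\alpha\log\Big(1+\frac{\alpha T}N\Big)\ \le\ \sup_{r\in[0,1]^N}\Rg(T)\ \le\ \frac{\kappa_N}\alpha\log\Big(1+\frac{\alpha T}N\Big)+\frac{2N}\alpha .
\]
(b) For every instance and every $T\ge0$,
\[
\Rg(T)\le\frac k{N\alpha}\sum_a\log\Big(1+\frac{\alpha N\Delta_aT}{k^2}\Big)+\frac{C_\Delta}\alpha,
\]
and the difference between the two sides tends to $0$ as $T\to\infty$. Moreover $C_\Delta\le N\big(1+\frac14\log(\Dmax/\Dmin)\big)$.

\smallskip\noindent
(c) For every instance and every $t>0$, $rg(t)\le(N-k)/(\alpha t)$. There are an instance and a time $t>0$ with $rg(t)\ge(N-2\sqrt N)/(\alpha t)$.
\end{theorem}

\begin{proof}
By rescaling time we may take $\alpha=1$. Let $s$ be the parameter of Lemma \ref{solve} at the time considered.

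(a) Put $s_1=1+T/N$. We bound the regret integral in \eqref{exact} on the parts of $[0,s]$ that lie in $[0,1]$, in $[1,s_1]$ and in $[s_1,\infty)$.

For $v\le1$ we have $S/N\ge1/(1+v)\ge1/2$. So $S(N-S)/(Nv)\le N/(1+v)^2$, and the first part contributes at most $N/2$.

For the second part write
\[
S(N-S)=\sum_{a\ne b}q_a(1-q_b)+\sum_aq_a(1-q_a).
\]
The first sum is affine in each $q_a\in[0,1]$, so its maximum is attained at a vertex of the cube. There it equals $j(N-j)\le\lfloor N^2/4\rfloor$ for some integer $j$. Also $\int_0^\infty q_a(1-q_a)\,dv/v=\int_0^\infty\Delta_aq_a^2\,dv\le1$. So the second part contributes at most $\kappa_N\log s_1+1$.

If $s>s_1$, then by Cauchy--Schwarz and \eqref{exact} the third part contributes at most
\[
\int_{s_1}^s\frac Sv\,dv\le\Big(\frac1{s_1}\int_0^sS^2\,dv\Big)^{1/2}=\Big(\frac{NT}{s_1}\Big)^{1/2}\le N .
\]
Since $N/2+1+N\le2N$, the upper bound follows.

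For the lower bound give $k=\lfloor N/2\rfloor$ arms mean $1$ and the others mean $0$. Then $S\ge k$ and $(N-S)/v=(N-k)/(1+v)$, so $\Rg(T)\ge\kappa_N\log(1+s)$. Finally $S\le N$ gives $s\ge T/N$.

(b) Let $m=N-k$ and $S_0=S-k=\sum_{a:\Delta_a>0}q_a$. Since $N-S=m-S_0=v\sum_b\Delta_bq_b$, formula \eqref{exact} becomes
\[
\Rg(T)=\frac kN\sum_b\log(1+\Delta_bs)+\frac1N\int_0^sS_0(m-S_0)\frac{dv}v .
\]
As $S$ decreases to $k$, we have $s\le NT/k^2$ and $s/T\to N/k^2$. The last term in the display increases to $C_\Delta$, because $\int_0^\infty q_aq_b\,dv=\log(\Delta_b/\Delta_a)/(\Delta_b-\Delta_a)$. This proves the inequality and the limit.

To bound $C_\Delta$, note that $S_0/m$ lies between $1/(1+\Dmax v)$ and $1/(1+\Dmin v)$. Hence
\[
\frac{S_0(m-S_0)}{m^2v}\le
\begin{cases}
\Dmax/(1+\Dmax v)^2,& v\le1/\Dmax,\\
1/(4v),&1/\Dmax\le v\le1/\Dmin,\\
\Dmin/(1+\Dmin v)^2,&v\ge1/\Dmin.
\end{cases}
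\]
The right side integrates to $\frac12+\frac14\log(\Dmax/\Dmin)+\frac12$, and $m^2/N\le N$.

(c) By \eqref{derivs}, $(sS)'=Q\ge S^2/N=dt/ds$. Thus $t\le sS$, and $rg=(N-S)/(sS)\le(N-k)/t$.

For the second claim give one arm mean $1$ and the others mean $0$. Then $S=(N+s)/(1+s)\ge N/(1+s)$. So $rg=(N-1)/(N+s)$ and $t\ge Ns/(1+s)$. At $s=\sqrt N$ we obtain
\[
t\cdot rg\ge N\,\frac{\sqrt N-1}{\sqrt N+1}\ge N-2\sqrt N.\qedhere
\]
\end{proof}

\noindent
The proof of \cite[Theorem 1]{W20} gives $rg(t)\le N^2/(\alpha t)$, and hence the coefficient $N^2/\alpha$ for $\log T$. That note remarks that this is pessimistic. Theorem \ref{main} identifies what should replace $N^2$. It is $(1-o(1))N$ for the instantaneous regret, $\kappa_N\approx N/4$ for the worst-case cumulative regret, and $k(N-k)/N$ on a fixed instance.

The best later bounds that we know of concern noisy dynamics. Lattimore \cite{L26a,L26b} proves regret $O(N\log N\log T/\alpha)$ for small learning rates. Jia and Ouyang \cite{JO26} treat a diffusion model with $k=1$. As the noise vanishes, their bound becomes
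\[
\frac{N-1}\alpha\log\Big(1+\frac{\alpha\Dmax T}N\Big)+\frac{N-1}{2\alpha}\Big[\Big(1+\frac{\Dmax}{\Dmin}\Big)^{N-1}-1\Big].
\]
Part (b) divides this coefficient of $\log T$ by $N$, and its additive term is linear in $N$ instead of exponential. Part (a) does not depend on the gaps at all.

\head{Other starting points.}
With three or more arms, the uniform start is the only one that admits a gap-free logarithmic bound.

\begin{theorem}\label{start}
Let $N\ge3$ and fix a non-uniform start. Put $\gamma=\max_au_a(0)-\min_au_a(0)>0$ and $\Gamma=\gamma^N/(N(N-1))$. Then, as $T\to\infty$,
\[
\sup_{r\in[0,1]^N}\Rg(T)=(1+o(1))\Big(\frac\Gamma\alpha\Big)^{\frac1{N-1}}\,T^{\,1-\frac1{N-1}} .
\]
\end{theorem}

\begin{proof}
Again take $\alpha=1$. Implied constants depend only on $N$ and $\gamma$. The time spent on arm $a$ is $\int p_a\,dt=\int d\tau/u_a$. These times add up to $T$, and the regret is their sum weighted by the gaps. Put $K=1+\gamma$. Since $\min_au_a\le1$, equation \eqref{lin} gives $u_a\le K+\tau$ for all $a$. Also $\tau\le T$, so $\prod_au_a=1$ gives $u_a\ge(K+T)^{1-N}$.

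\emph{Upper bound.} Label the arms so that $0=\Delta_1\le\Delta_2\le\dots\le\Delta_N$. Consider an arm $a$ with gap $\Delta=\Delta_a>0$. By \eqref{lin}, $u_a\ge u_1+\Delta\tau-\gamma$. So the regret from arm $a$ while $\tau\ge\gamma/\Delta$ is at most $\log(1+T(K+T)^{N-1})=O(\log T)$. It remains to treat $\tau\le\gamma/\Delta$.

Suppose $a\ge3$. Then $u_1,u_2\le u_a+\gamma$. Either $1/u_a\le1$, or $u_a<1$ and $1/u_a=\prod_{b\ne a}u_b\le K^2(K+\tau)^{N-3}$. So the time spent on $a$ while $\tau\le\gamma/\Delta$ is $O(\Delta^{2-N})$. The resulting regret is at most $\Delta\min\{T,O(\Delta^{2-N})\}=O(T^{1-1/(N-2)})$, which is of lower order.

Suppose $a=2$, and put $P=\prod_{b\ge3}u_b\le(K+\tau)^{N-2}$. Then $1/u_2=u_1P\le(u_2+\gamma-\Delta\tau)P$. This quadratic inequality implies $1/u_2\le(\gamma-\Delta\tau)P+\sqrt P$. So the time spent on arm $2$ while $\tau\le\gamma/\Delta$ is at most
\[
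\varphi(\Delta)=\int_0^{\gamma/\Delta}\Big[(\gamma-\Delta\tau)(K+\tau)^{N-2}+(K+\tau)^{(N-2)/2}\Big]d\tau .
\]
The second term integrates to $O(\Delta^{-N/2})$, and $N/2<N-1$. Hence $\varphi(\Delta)=(1+o(1))\Gamma\Delta^{1-N}$ as $\Delta\to0$. The resulting regret is at most $\Delta\min\{T,\varphi(\Delta)\}$. Fix $\Delta_0>0$. For $\Delta\ge\Delta_0$ this quantity is bounded uniformly in $T$. For $\Delta<\Delta_0$ it is at most $(\Delta^{N-1}\varphi(\Delta))^{1/(N-1)}T^{1-1/(N-1)}$. Let $T\to\infty$ and then $\Delta_0\to0$.

\emph{Lower bound.} Let arm $1$ maximize $u_a(0)$ and let arm $2$ minimize it. Take gaps $(0,\Delta,1,\dots,1)$, where $\Delta\in(0,1)$ solves $(1-\Delta)^{N-2}\Gamma\Delta^{1-N}=T$. Then $\Delta=(1+o(1))(\Gamma/T)^{1/(N-1)}$.

While $\tau\le\gamma/\Delta$, equation \eqref{lin} gives $u_1-u_2=\gamma-\Delta\tau\ge0$ and $u_b\ge(1-\Delta)\tau$ for $b\ge3$. Hence
\[
1/u_2\ge(\gamma-\Delta\tau)(1-\Delta)^{N-2}\tau^{N-2}.
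\]
The right side integrates to $T$ over $[0,\gamma/\Delta]$, so $\tau(T)\le\gamma/\Delta$. Up to time $T$ we therefore have $1/u_1\le(u_1u_2)^{-1/2}=\sqrt P$. The time spent on arm $1$ is thus $O(\Delta^{-N/2})=o(T)$, and $\Rg(T)\ge(1-o(1))\Delta T$.
\end{proof}

\noindent
Slow escape from a poor start is a known feature of soft-max \cite{M20b}. The closest result is that of Wang et al.\ \cite{WCLD26}, who fix the rewards and prove an escape time $\Omega(x^{1-N})$ as the initial probability $x$ of the best arm tends to zero. In Theorem \ref{start} the start is fixed and may be arbitrarily close to uniform.

\noindent\hrulefill

\head{The same regret in discrete time.}
We return to the uniform start. Consider weights $w(0)=0,w(1),\dots,w(T)$ with $\sum_aw_a(t)=0$. Define $u_a(t)$, $Z_t$, $H_t$ and $rg_t$ from $w(t)$ as before, and put
\[
h_t=\frac\alpha{Z_t},\qquad\tau_t=\sum_{i<t}h_i,\qquad\hRg(T)=\sum_{t<T}rg_t .
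\]
We keep $\Rg(T)$ for the regret of the o.d.e.\ with the same rewards and learning rate. The next lemma shows that an approximate form of \eqref{lin} is enough to compare the two.

\begin{lemma}\label{compare}
Suppose that each weight changes by at most $\varepsilon$ in each step. Suppose also that
\begin{equation}\label{track}
e^{-\varepsilon}\le\frac{u_a(t)}{u_b(t)+\Delta_a\tau_t}\le e^{\varepsilon}
\end{equation}
for all $t\le T$, all suboptimal $a$ and all optimal $b$. Then $\hRg(T)\le e^{6\varepsilon}\Rg(T)$. If the optimal arms have equal weights at all times, then also $\hRg(T)\ge e^{-6\varepsilon}\Rg(T)$.
\end{lemma}

\begin{proof}
Let $\Theta(\tau)$ and $F(\tau)$ be the values of $\alpha t$ and $\alpha\Rg(t)$ when the clock of the o.d.e.\ reads $\tau$. Then $\Theta'$ and $F'$ are the values of $Z$ and $H$ along the o.d.e. By Lemma \ref{solve}, $\Theta'$ is nondecreasing, $F'$ is nonincreasing, and $\Rg$ is concave with $\Rg(0)=0$.

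Fix $t\le T$. Let $x$ be the geometric mean of $u_b(t)$ over the optimal arms, and put $s=\tau_t/x$. Since $x$ lies between the least and greatest of these $u_b(t)$, inequality \eqref{track} holds with $x$ in place of $u_b(t)$. From $\prod_au_a(t)=1$ we get $|\log(xG(s))|\le\varepsilon$. So $\hat\tau=s/G(s)$ is within a factor $e^{\varepsilon}$ of $\tau_t$.

At clock $\hat\tau$ the o.d.e.\ has reciprocal coordinates $U_a=(x+\Delta_a\tau_t)/(xG(s))$. Thus $u_a(t)$ is within a factor $e^{2\varepsilon}$ of $U_a$ for suboptimal $a$, and $x$ is within a factor $e^\varepsilon$ of $U_b$ for optimal $b$. By the AM--GM inequality the optimal arms contribute at least $k/x$ to $Z_t$. With $\lambda=e^{-\varepsilon}$, it follows that
\[
Z_t\ge\lambda^2\Theta'(\hat\tau)\ge\lambda^2\Theta'(\lambda\tau_t),\qquad H_t\le\lambda^{-2}F'(\hat\tau)\le\lambda^{-2}F'(\lambda\tau_t).
\]
The bound on the steps gives $Z_t\ge\lambda Z_{t+1}$ and $H_t\le\lambda^{-1}H_{t+1}$. Comparing Riemann sums with integrals,
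\begin{align*}
\alpha T&=\sum_{t<T}Z_th_t\ge\lambda^3\sum_{t<T}\Theta'(\lambda\tau_{t+1})h_t\ge\lambda^2\Theta(\lambda\tau_T),\\
\alpha\hRg(T)&=\sum_{t<T}H_th_t\le\lambda^{-3}\sum_{t<T}F'(\lambda\tau_{t+1})h_t\le\lambda^{-4}F(\lambda\tau_T).
\end{align*}
Since $F=\alpha\Rg(\Theta/\alpha)$, concavity gives $\hRg(T)\le\lambda^{-4}\Rg(\lambda^{-2}T)\le\lambda^{-6}\Rg(T)$.

If the optimal weights are equal, the AM--GM step is an equality. Then $Z_t\le\lambda^{-2}\Theta'(\tau_t/\lambda)$ and $H_t\ge\lambda^2F'(\tau_t/\lambda)$. Summing against $h_t$ gives $\alpha T\le\lambda^{-1}\Theta(\tau_T/\lambda)$ and $\alpha\hRg(T)\ge\lambda^3F(\tau_T/\lambda)$. Hence $\hRg(T)\ge\lambda^3\Rg(\lambda T)\ge\lambda^4\Rg(T)$.
\end{proof}

\head{Exact gradients.}
First consider gradient ascent, $w(t+1)=w(t)+\alpha g(t)$, where $g_a=p_a(rg-\Delta_a)$. No condition on the gaps is needed here.

\begin{theorem}\label{gd}
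Let $\alpha\le1$. Gradient ascent from the uniform start satisfies, for every instance and every integer $T\ge1$,
\[
e^{-7\alpha}\Rg(T)\le\hRg(T)\le e^{7\alpha}\Rg(T),\qquad rg_T\le e^{7\alpha/6}\,\frac{N-k}{\alpha T}.
\]
\end{theorem}

\begin{proof}
The vector $g$ is the gradient of $J=\sum_ap_ar_a$, and $|g_a|\le p_a(1-p_a)\le1/4$. The second derivative of $J$ in a direction $v$ is $\sum_ap_a(r_a-J)(v_a-\sum_bp_bv_b)^2$. Its absolute value is at most $(\max_av_a-\min_av_a)^2/4\le\|v\|_2^2/2$. So each step increases $J$ by at least $\frac34\alpha\|g\|_2^2$. As $J\in[0,1]$,
\begin{equation}\label{energy}
\sum_{t\ge0}\alpha^2\|g(t)\|_2^2\le4\alpha/3 .
\end{equation}

One step maps $u_c$ to $f(u_c,rg_t-\Delta_c)$, where $f(u,\rho)=ue^{-z}$ and $z=h_t\rho/u$. The partial derivatives of $f$ are $(1+z)e^{-z}$ and $-h_te^{-z}$. Take two arms with $\Delta_a\ge\Delta_b$, and put $D_t=u_a(t)-u_b(t)$. On the segment joining the points $(u,\rho)$ of these two arms, $z$ is a ratio of affine functions with positive denominator. It therefore stays between its end values $\alpha g_a(t)$ and $\alpha g_b(t)$. By the mean value theorem,
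\[
D_{t+1}=(1+z_t)e^{-z_t}D_t+e^{-z_t}(\Delta_a-\Delta_b)h_t
\]
for some $z_t$ with $|z_t|\le\alpha\|g(t)\|_\infty\le\alpha/4$.

For $|z|\le1/4$ we have $e^{-2z^2/3}\le(1+z)e^{-z}\le1$. By \eqref{energy}, the product of the factors $(1+z_t)e^{-z_t}$ over any set of times lies in $[e^{-8\alpha/9},1]$. Since $D_0=0$ and $\frac89+\frac14<\frac76$,
\begin{equation}\label{Dbound}
e^{-7\alpha/6}(\Delta_a-\Delta_b)\tau_t\le D_t\le e^{7\alpha/6}(\Delta_a-\Delta_b)\tau_t .
\end{equation}
So the optimal arms have equal weights, and Lemma \ref{compare} applies with $\varepsilon=7\alpha/6$. This proves the first claim.

By \eqref{Dbound}, the $p_a$ are ordered in the same way as the $r_a$. Chebyshev's sum inequality then gives
\[
Z_{t+1}/Z_t=\sum_ap_ae^{\alpha g_a}\ge1+\alpha\sum_ap_a^2(r_a-J)\ge1 .
\]
Hence $\tau_T\ge\alpha T/Z_T$. By \eqref{Dbound} again, $H_T\le e^{7\alpha/6}(N-k)/\tau_T$. The second claim follows because $rg_T=H_T/Z_T$.
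\end{proof}

\noindent
For $\alpha=2/5$, Mei et al.\ \cite{M20a} prove the rate $5N^2/T$ from the uniform start. Theorem \ref{gd} gives $4(N-1)/T$.

\head{Sampled rewards.}
Now consider the bandit algorithm \eqref{sgd} itself, for which $\E\,\hRg(T)$ is the usual expected regret. We use Freedman's inequality \cite{F75} in the following form. If a martingale $M$ starts at $0$, has increments bounded in absolute value by $c$, and has conditional variances summing to at most $v$, then $\mathbb P(|M_T|\ge x)\le2\exp(-x^2/(2v+2cx))$.

\begin{theorem}\label{stoch}
Let $T\ge1$ be an integer, let $\varepsilon,\delta\in(0,1]$, and suppose that
\[
\alpha\le\frac{\varepsilon^2\Dmin^2}{2^{16}\,\Dmax L},\qquad\text{where }L=\log\frac{N^2\log_2(4T)}\delta .
\]
Run \eqref{sgd} from the uniform start. With probability at least $1-\delta$, we have $\hRg(T)\le e^{6\varepsilon}\Rg(T)$ and, if the optimal arm is unique, $\hRg(T)\ge e^{-6\varepsilon}\Rg(T)$.
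\end{theorem}

\begin{proof}
Each weight moves by at most $\alpha\le\varepsilon$ per step, so by Lemma \ref{compare} it suffices to establish \eqref{track}. Put $d=\Dmax$, $\eta=\varepsilon/8$ and $y_t=1+d\tau_t$. For suboptimal $a$ and optimal $b$ let
\[
V^{ab}_t=u_a(t)-u_b(t)-\Delta_a\tau_t .
\]
Call the time $t$ \emph{good} if $|V_t^{ab}|\le\eta\Delta_ay_t/d$ for all such pairs. Time $0$ is good.

\emph{Good times satisfy \eqref{track}.} At a good time $|V^{ab}_t|\le\eta y_t$ for all pairs, so any two coordinates of $u(t)$ differ by at most $d\tau_t+2\eta y_t$. As $\min_cu_c\le1\le\max_cu_c$, every arm $c$ satisfies
\begin{equation}\label{range}
1-d\tau_t-2\eta y_t\le u_c(t)\le(1+2\eta)y_t\le\tfrac32y_t .
\end{equation}
Hence $u_b+d\tau_t\ge\max\{1-2\eta y_t,\,d\tau_t\}\ge(1-2\eta)y_t/2\ge y_t/4$. It follows that $u_b+\Delta_a\tau_t\ge\Delta_ay_t/(4d)$, and so $|V^{ab}_t|\le\frac\varepsilon2(u_b+\Delta_a\tau_t)$. This implies \eqref{track}.

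\emph{One step.} Write $\E_t$ for expectation given the history up to time $t$. The increment $X_c=w_c(t+1)-w_c(t)$ satisfies $|X_c|\le\alpha$, $\E_tX_c=\alpha p_c(rg_t-\Delta_c)$ and $\E_tX_c^2\le\alpha^2p_c$. The increment of $u_c$ is $\zeta_c=u_c(e^{-X_c}-1)$. For $|x|\le1$ we have $0\le e^{-x}-1+x\le x^2$ and $|e^{-x}-1|\le2|x|$. Since $\alpha u_cp_c=h_t$,
\[
0\le\E_t\zeta_c-h_t(\Delta_c-rg_t)\le\alpha h_t,\qquad\E_t\zeta_c^2\le4\alpha h_tu_c,\qquad|\zeta_c|\le2\alpha u_c .
\]
Fix a pair $(a,b)$ and let $\xi_t=V^{ab}_{t+1}-V^{ab}_t=\zeta_a-\zeta_b-\Delta_ah_t$. By \eqref{range}, at a good time
\[
|\E_t\xi_t|\le\alpha h_t,\qquad\operatorname{Var}_t\xi_t\le24\alpha h_ty_t,\qquad|\xi_t-\E_t\xi_t|\le12\alpha y_t .
\]

\emph{Concentration.} Let $\nu$ be the first time that is not good. For an integer $j\ge0$ define
\[
M^j_n=\sum_{t<n}(\xi_t-\E_t\xi_t)\,\mathbf 1\{t<\nu,\ y_{t+1}<2^{j+1}\}.
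\]
This is a martingale, because $y_{t+1}$ is known at time $t$. Its increments are bounded by $c=24\alpha2^j$. The $h_t$ at the included times sum to at most $2^{j+1}/d$, so its conditional variances sum to at most $v=96\alpha4^j/d$.

Suppose that $\nu\le T$, that the pair $(a,b)$ fails at time $\nu$, and that $2^j\le y_\nu<2^{j+1}$. The accumulated drift has absolute value at most $\alpha\tau_\nu\le\eta\Delta_ay_\nu/(2d)$, since $\alpha\le\eta\Dmin/2$. Therefore $|M_T^j|\ge x$, where $x=\eta\Delta_a2^j/(2d)$. We have $2v+2cx\le200\alpha4^j/d$. By Freedman's inequality this event has probability at most
\[
2\exp\Big(-\frac{\eta^2\Delta_a^2}{800\,\alpha d}\Big)\le2e^{-L}.
\]
There are at most $N^2/4$ pairs. As $y_T\le1+\alpha T/N\le2T$, there are at most $\log_2(4T)$ values of $j$. A union bound gives $\mathbb P(\nu\le T)\le\delta$.
\end{proof}

\noindent
Take $\delta=1/T$ and note that $\hRg(T)\le T$. Theorems \ref{main} and \ref{stoch} then give an absolute constant $c_0>0$ such that, whenever $\alpha\le c_0\varepsilon^2\Dmin^2/(\Dmax\log(NT))$,
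\[
\E\,\hRg(T)\le\frac{e^{6\varepsilon}}\alpha\Big[\kappa_N\log\Big(1+\frac{\alpha T}N\Big)+2N\Big]+1 .
\]
If the optimal arm is unique, we also have
\[
\E\,\hRg(T)\le\frac{e^{6\varepsilon}}\alpha\Big[\log(1+\alpha NT)+N+\frac N4\log\frac{\Dmax}{\Dmin}\Big]+1 .
\]
For fixed $\varepsilon$ this is the learning rate condition of \cite{L26b} with a smaller constant. The bound proved there is $O(N\log N\log T/\alpha)$.

The constant $\kappa_N$ cannot be lowered for the stochastic algorithm either. To see this, fix a large value of $\alpha T$ and perturb the worst instance of Theorem \ref{main}(a) slightly, so that the optimal arm is unique. By continuity, $\alpha\Rg(T)$ hardly changes. Then let $\alpha\to0$ and apply the lower bound in Theorem \ref{stoch}.

\noindent\hrulefill

\head{Discussion on remaining issues.}
Formula \eqref{exact} explains the constants. The quantity $S$ is the reciprocal of the probability of an optimal arm, so it counts the arms still in contention. Regret accrues at rate $S(N-S)/(N\alpha)$ per unit of $\log s$. This rate is largest when half of the arms are in contention. It falls to $(1-1/N)/\alpha$ when only one is left.

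Theorem \ref{stoch} has two limitations. First, it needs a small learning rate that depends on the horizon, although for fixed $\delta$ only through $\log\log T$. It does not cover the horizon-independent learning rates studied in \cite{BJ25,JO26}. Some restriction is necessary, since large constant learning rates can cause polynomial regret \cite{BJ25}. For the diffusion model, \cite{L26a} gives instances on which the learning rate must be of order $\Dmin^2$ or smaller.

Second, with several optimal arms we prove only the upper bound. The o.d.e.\ keeps tied arms level, whereas noise separates them, and the AM--GM step in Lemma \ref{compare} is then no longer tight. We do not determine the exact stochastic regret in that case.

\begin{thebibliography}{99}
\bibitem{B26} J.~Barzdukas, J.~Peck, J.~Schulz, P.~Rauba, S.~Basart and L.~Wells. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.
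\bibitem{BJ25} D.~Baudry, E.~Johnson, S.~Vary, C.~Pike-Burke and P.~Rebeschini. Does stochastic gradient really succeed for bandits? \emph{NeurIPS}, 2025.
\bibitem{BL89} D.~A.~Bayer and J.~C.~Lagarias. The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories. \emph{Trans. Amer. Math. Soc.} 314:527--581, 1989.
\bibitem{F75} D.~A.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3:100--118, 1975.
\bibitem{JO26} Y.~Jia and D.~Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.
\bibitem{L26a} T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
\bibitem{L26b} T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
\bibitem{M20b} J.~Mei, C.~Xiao, B.~Dai, L.~Li, C.~Szepesv\'ari and D.~Schuurmans. Escaping the gravitational pull of softmax. \emph{NeurIPS}, 2020.
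\bibitem{M20a} J.~Mei, C.~Xiao, C.~Szepesv\'ari and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020. arXiv:2005.06392.
\bibitem{W20} N.~Walton. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.
\bibitem{WCLD26} Z.~Wang, Y.~Chen, Y.~Li and B.~Ding. Fine-tuning on self-generated and reward-weighted data: learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
\end{thebibliography}

\end{document}
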